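\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rankpsd}{\textup{rank}_{\textup{psd}}\,}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that rational and real positive semidefinite rank differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fawzi, Gouveia and Robinson proved that a rational matrix of positive semidefinite (psd) rank four can have rational psd rank greater than four. We give a short, self-contained proof. It uses a $6\times 6$ block matrix with entries $0$, $1$ and $2$ whose psd rank can be read off from its blocks. In every psd factorization of size four of this matrix, a product of four of the factors has trace $\pm\sqrt2$.
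\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} \cite{GPT} of a rational matrix can increase when the factors are required to be rational. Fawzi, Gouveia and Robinson \cite{FGR} showed this with an $8\times6$ slack matrix of psd rank four. Shitov \cite[Section 7]{ShiPSD} later obtained a generalization from his reduction of the existential theory of the reals to psd rank, with much larger matrices. The \emph{nonnegative rank} is now known to depend on the field as well \cite{CKMSW,ShiNN}.

In this note we simplify the proof of the theorem of \cite{FGR}. We keep its underlying idea, which is that $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ cannot be factored with rational psd matrices of rank one. The new ingredient is a way of bordering any nonnegative matrix with identity blocks so that its factors are forced to have rank one. The bordered matrix is defined by an optimal factorization, so there is no rank to compute. Two of its corners are identity matrices, so we need neither a theorem on triangular submatrices nor a search for them. Finally, one trace replaces the description and rescaling of rational rank one matrices.

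All psd matrices below are real and symmetric.

\begin{definition}
A \emph{psd factorization of size $k$} of a nonnegative matrix $M$ assigns a $k\times k$ psd matrix $A_i$ to each row and a $k\times k$ psd matrix $B_j$ to each column, in such a way that $M_{ij}=\tr(A_iB_j)$. The least possible size is the \emph{psd rank}, written $\rankpsd M$. The least possible size when all factors have rational entries is the \emph{rational psd rank}.
\end{definition}

We use two standard facts. First, $\tr(aa^Tbb^T)=(a^Tb)^2$ for vectors $a,b$. Second, psd matrices $A,B$ satisfy $\tr(AB)=0$ if and only if $AB=0$, because $\tr(AB)$ is the sum of the squares of the entries of $A^{1/2}B^{1/2}$.

Our example $M$ is obtained by squaring each entry of the product
\begin{equation}\label{eq:S}
\begin{pmatrix} I&0\\ 0&I\\ I&-X\end{pmatrix}
\begin{pmatrix} X&I&0\\ I&0&I\end{pmatrix}
=
\begin{pmatrix} X&I&0\\ I&0&I\\ 0&I&-X\end{pmatrix},
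\qquad
X=\begin{pmatrix}1&1\\1&\sqrt2\end{pmatrix},
\end{equation}
where all blocks are $2\times2$. Written out, it is
\[
M=\left(\begin{array}{cc|cc|cc}
1&1&1&0&0&0\\
1&2&0&1&0&0\\ \hline
1&0&0&0&1&0\\
0&1&0&0&0&1\\ \hline
0&0&1&0&1&1\\
0&0&0&1&1&2
\end{array}\right).
\]
This matrix is symmetric, and its upper right $4\times4$ corner is the identity.

\begin{lemma}\label{lem:rankone}
The psd rank of $M$ is four. In a psd factorization of size four, $A_i$ and $B_i$ have rank one for $i\le4$.
\end{lemma}

\begin{proof}
By \eqref{eq:S}, we have $M_{ij}=(a_i^Tb_j)^2$ for some $a_i,b_j\in\RR^4$. The matrices $a_ia_i^T$ and $b_jb_j^T$ thus form a psd factorization of size four.

Now take any psd factorization, of size $k$. The identity corner says that, for $i,j\le4$, the product $A_iB_{j+2}$ is nonzero exactly when $i=j$. Choose a column $v_j$ of $B_{j+2}$ with $A_jv_j\neq0$. Then $A_iv_j=0$ for $i\neq j$, so applying $A_i$ to a relation $\sum_j c_jv_j=0$ gives $c_i=0$. Hence $v_1,\dots,v_4$ are independent and $k\ge4$. If $k=4$, the nonzero matrix $A_i$ annihilates three independent vectors, so it has rank one. Since $M$ is symmetric, the same holds for $B_i$.
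\end{proof}

\begin{remark}
The second paragraph of this proof is the diagonal case of a known result on triangular submatrices \cite[Cor.~4.8]{LT}, \cite[Prop.~2.6]{GRT}. Gribling, de Laat and Laurent \cite[Prop.~2.3]{GdLL} also force rank one with identity blocks, in order to separate the real and complex completely positive semidefinite ranks. Traces of products of rank one projections, like the trace below, are known in physics as Bargmann invariants \cite{Bar}. They are used there to certify that non-real numbers are necessary \cite{FWNG}.
\end{remark}

The theorem now follows from the upper left block of $M$.

\begin{proposition}\label{prop:main}
The integer matrix $M$ has psd rank four and rational psd rank greater than four.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rankone}, the psd rank is four, and in any psd factorization of that size we may write $A_i=a_ia_i^T$ and $B_i=b_ib_i^T$ for $i=1,2$, with real vectors $a_i,b_i$. Then
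\begin{equation}\label{eq:trace}
\tr(A_1B_1A_2B_2)=(a_1^Tb_1)(b_1^Ta_2)(a_2^Tb_2)(b_2^Ta_1)
=\pm\sqrt{M_{11}M_{21}M_{22}M_{12}}=\pm\sqrt2 .
\end{equation}
So one of these four factors has an irrational entry.
\end{proof}

The proof is complete at this point. We close by applying the same argument to two other matrices.

\begin{remark}[The original example]\label{rem:original}
The matrix of \cite{FGR} is
\[
G=\begin{pmatrix}T&\mathbf 0&\mathbf 1\\ T&\mathbf 1&\mathbf 0\end{pmatrix},
\qquad
T=\begin{pmatrix}0&0&2&1\\1&0&0&2\\0&1&2&0\\1&2&0&0\end{pmatrix},
\]
where $\mathbf 0$ and $\mathbf 1$ are constant columns. The rows $s_i$ of its nonnegative entrywise square root satisfy $s_4=s_2+\sqrt2(s_3-s_1)$ and $s_{i+4}=s_i+s_5-s_1$ for $i\le4$. This square root therefore has rank at most four, which gives a psd factorization of size four as before.

The vectors $v_j$ in the proof of Lemma~\ref{lem:rankone} remain independent if the identity corner is replaced by a lower triangular submatrix with positive diagonal: apply its row factors to the relation one after another, from the top. Rows $(1,2,3,5)$ and columns $(3,1,2,5)$ of $G$ form such a submatrix, and so do rows $(4,6,3,5)$ and columns $(5,3,7,8)$ of $G^T$. In both, each of the first two rows has three zeros. Thus $\rankpsd G=4$, and $A_1,A_2,B_4,B_6$ have rank one in any psd factorization of size four. As in \eqref{eq:trace}, we get $\tr(A_1B_4A_2B_6)=\pm\sqrt2$, so no such factorization is rational.
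\end{remark}

\begin{remark}[Psd rank three]
Let $N$ be the symmetric integer matrix obtained by squaring each entry of
\[
\begin{pmatrix}
1&1&0&0&1\\
1&\sqrt2&0&1&0\\
0&0&\sqrt2&\sqrt2&-\sqrt2\\
0&-1&\sqrt2&-1&1\\
1&0&\sqrt2&-1&2
\end{pmatrix}.
\]
The rows displayed satisfy $s_4=s_3+(1+\sqrt2)(s_1-s_2)$ and $s_5=s_1+s_4$, so $\rankpsd N\le3$. Rows $(1,2,3)$ and columns $(5,4,3)$ of $N$ form a lower triangular submatrix with positive diagonal and with two zeros in each of its first two rows. By the argument of Remark~\ref{rem:original} and symmetry, $\rankpsd N=3$, and $A_1,A_2,B_1,B_2$ have rank one in any psd factorization of size three. Then \eqref{eq:trace} holds for $N$, so its rational psd rank is greater than three.
\end{remark}

\end{document}
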